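\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\pr}{\operatorname{\mathsf{P}}}
\newcommand{\expec}{\operatorname{\mathsf{E}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
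\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hth}{\hat\theta_n}
\newcommand{\HR}{H\"usler--Reiss}

\title{Likelihood inference for logistic and \HR{} mixtures along unknown extreme directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An extreme direction is a group of variables that can be large together while the remaining ones are not. The mixture logistic and mixture \HR{} models can carry any collection of such groups, which must therefore be inferred along with the parameters. We develop likelihood theory for this problem in any fixed dimension. The observations are independent draws from the censored multivariate generalized Pareto distribution of the model or from its max-stable distribution. The margins are known and the shapes of the factors range over compact sets, but their weights may be arbitrarily small.

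Our main result is that, with one exception, not knowing the extreme directions costs nothing to first order. A single penalized likelihood estimator selects them consistently and has the efficient normal limit of an estimator that knows them. The limit holds uniformly over polynomially shrinking neighbourhoods of any parameter whose non-zero factors have interior shapes. In regular models, these two properties exclude each other. The exception arises when an absent candidate direction is a single variable belonging to a logistic factor with dependence parameter above $1/2$. In that case no estimator has the uniform limit.

We also find the weight at which an additional, sufficiently concentrated factor becomes detectable. It is $n^{-1/2}$, $(n\ln n)^{-1/2}$ or $n^{-1+1/\kappa}$ according as an explicit number $\kappa<\infty$ is below, equal to or above two, and it is $n^{-1+o(1)}$ if $\kappa=\infty$. The estimator attains this boundary up to a power of its penalty. At the boundary, the log-likelihood ratio has a Gaussian limit if $\kappa=2$ and a Poisson-type limit if $2<\kappa<\infty$.
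\end{abstract}

\section{Introduction}

An extreme event seldom affects all components of a random vector. The groups of components that can be large while the others stay of smaller order are called \emph{extreme directions}. \citet{MKS} introduced a mixture model whose extreme directions can be prescribed freely. They derived the density of its multivariate generalized Pareto (mgp) distribution and worked out the versions with logistic and \HR{} factors, the first of which is the asymmetric logistic model of \citet{T90}. As the main problem left open, they named statistical inference for these models: estimation, model selection and sparsity. In dimension $d$ there are $2^d-1$ candidate directions. Each absent one puts the parameter on the boundary of the parameter space and leaves the shape of a factor unidentified.

Many methods for finding extreme directions are available; see \citet{Goix}, \citet{SWT}, \citet{MW} and \citet{BF}. For the mixture model itself, \citet{MKS2} propose a penalized least-squares estimator and prove its consistency, and \citet{K20} treats least-squares tests on the boundary. \citet{DEO} establish the asymptotic efficiency of maximum likelihood for max-stable distributions at regular points. That the likelihood can be non-regular has been known since \citet{T88}, who found that at bivariate independence the score has infinite variance and needs the normalization $(n\ln n)^{1/2}$. See \citet{T90} for higher dimensions and \citet{LT} for censored data. We know of no likelihood theory at a general collection of extreme directions.

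Experience with regular models suggests that a choice has to be made. An estimator that selects the model consistently can have, at each fixed parameter, the limit law of an oracle that knows the model \citep{FL}. But it also removes coefficients of order $n^{-1/2}$, so that its normalized error is unbounded over shrinking neighbourhoods \citep{LP,Yang}.

We show that for extreme directions no such choice is needed. Subtract from the log-likelihood a penalty $p_n$ for each direction, with $\ln\ln n\ll p_n\ll\ln n$. The maximizer selects the directions consistently. Moreover, it has the oracle's limit law along \emph{every} sequence of parameters that approaches a given one at a polynomial rate, whatever weak directions these parameters contain (Theorem~\ref{thm:main}). The reason is that the weight of a weak direction can be estimated with an error of smaller order than $n^{-1/2}$. For \HR{} mixtures there is no restriction on the collection of directions. For logistic mixtures there is one exception, which concerns absent singletons and which no estimator can avoid.

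We then ask how weak a direction can be and still be found. The answer depends on how easily the other factors imitate it. We measure this by a \emph{masking number} $\kappa$, which for max-stable data solves a weighted set cover problem. For a sufficiently concentrated factor, $\kappa$ determines the detection boundary (Theorem~\ref{thm:detect}) and, if $2\le\kappa<\infty$, the form of the limiting likelihood ratio (Theorem~\ref{thm:limit}). Related exponents describe hidden regular variation and limit sets \citep{SWT,DFK,WC}. The boundary is of the kind familiar from sparse mixture detection \citep{DJ}, and heavy-tailed scores in two-component mixtures are studied by \citet{BMX}.

All results are parametric. The data follow the model above a fixed censoring level, the margins are known, the dimension is fixed, and the shapes of the factors lie in compact sets. For the local results, the non-zero factors at the limit point have interior shapes. We do not treat data that are merely in a domain of attraction.

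Section~\ref{sec:background} describes the models and their likelihoods. Section~\ref{sec:weak} introduces the masking number and measures the information in a weak direction. Section~\ref{sec:inference} contains the results on estimation and selection, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Background}
\label{sec:background}

\paragraph{Notation.}
Let $d\ge2$ and $D=\{1,\ldots,d\}$. Operations on vectors are component-wise, $\bx_J=(x_j)_{j\in J}$, and $\by\nleq\bx$ means that $y_j>x_j$ for some $j$. The symbol $|\cdot|$ denotes the Euclidean norm or the size of a set, and $\dto$ denotes convergence in distribution. Positive constants $c$ and $C$ may change from line to line. They depend only on the model and on quantities that have been fixed. We write $a\asymp b$ if $cb\le a\le Cb$.

\subsection{Mixture models}
\label{sec:model}

Fix a collection $\cJ$ of non-empty subsets of $D$, the candidate directions; it may consist of all of them. Each $J\in\cJ$ carries a factor with a \emph{weight} $\eps_J\ge0$ and a \emph{shape} $\omega_J=(\bb_J,\psi_J)$. Here $\bb_J=(b_{jJ})_{j\in J}$ is a probability vector with positive entries. The dependence parameter $\psi_J$ is a number $\alpha_J\in(0,1)$ in the mixture logistic model and a strictly conditionally negative definite variogram matrix $\Gamma_J$ in the mixture \HR{} model. A singleton has only one shape. The entries of the coefficient matrix of \citet[Definition~4.1]{MKS} are $a_{jJ}=\eps_Jb_{jJ}$.

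We assume that $\omega_J\in\Omega_J$, the product of a compact convex set of such vectors and a compact convex set of dependence parameters. A factor can thus vanish, but it cannot degenerate into a factor on a smaller set or into complete dependence. The parameter space is
\[
\Theta=\Bigl\{\theta=(\eps_J,\omega_J)_{J\in\cJ}:\ \textstyle\sum_{J\ni j}a_{jJ}=1\text{ for all }j\in D\Bigr\}.
\]
The set of extreme directions is $\cR(\theta)=\{J:\eps_J>0\}$ \citep[Proposition~4.5]{MKS}. As a shape matters only in proportion to its weight, we compare parameters by
\[
\Delta_J(\theta,\theta')=|\eps_J-\eps'_J|+|\eps_J\omega_J-\eps_J'\omega_J'|,\qquad \Delta=\sum_{J\in\cJ}\Delta_J .
\]

We work on the Gumbel scale. The exponent measure of a factor on $J$ with weight one and shape $\omega=(\bb,\psi)$ has a density $\lambda_\omega$ on $\reals^J$, with $\lambda_\omega(\by+t\bone)=\ee^{-t}\lambda_\omega(\by)$ and $\int_{y_j>0}\lambda_\omega=b_j$. For a singleton, $\lambda_\omega(y)=\ee^{-y}$. For $\emptyset\ne B\subseteq J$, put
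\[
V^\omega(\bx)=\int_{\by\nleq\bx_J}\lambda_\omega(\by)\diff\by,\qquad
V_B^\omega(\bx)=\int_{\by\le\bx_{J\setminus B}}\lambda_\omega(\bx_B,\by)\diff\by=-\partial_BV^\omega(\bx),
\]
and let $V^\omega_B=0$ if $B\not\subseteq J$. In the logistic case,
\begin{equation}
\label{eq:logistic}
V^\omega_B(\bx)=\prod_{i=1}^{|B|-1}\frac{i-\alpha}{\alpha}\;\prod_{j\in B}(b_j\ee^{-x_j})^{1/\alpha}\;\Bigl\{\sum_{j\in J}(b_j\ee^{-x_j})^{1/\alpha}\Bigr\}^{\alpha-|B|},
\end{equation}
and $\lambda_\omega=V_J^\omega$. In the \HR{} case, for any $i\in J$, the function $\lambda_\omega(\by)$ is $b_i\ee^{-y_i}$ times a normal density in $(y_j-y_i)_{j\ne i}$, with means $\ln(b_j/b_i)-\Gamma_{ij}/2$ and covariances $(\Gamma_{ij}+\Gamma_{il}-\Gamma_{jl})/2$. For the whole model, write
\[
V=V_\theta=\sum_{J}\eps_JV^{\omega_J},\qquad V_B=\sum_J\eps_JV_B^{\omega_J}.
\]
The stable tail dependence function $\ell_\theta$ is given by $\ell_\theta(\ee^{-\bx})=V_\theta(\bx)$.

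\subsection{Censored likelihoods}

An exact mgp vector shows its direction through components equal to $-\infty$, which real data never have. It is customary to censor the components below the threshold \citep{KRSW}. We observe independent copies $\bX_1,\ldots,\bX_n$ of a vector $\bX$ under one of two schemes.
\begin{itemize}
\item[(P)] \emph{Threshold excesses:} $\bX=\bY\vee\bzero$, where $\bY$ has the mgp distribution of the model. We put $u=0$.
\item[(M)] \emph{Max-stable vectors:} $\bX=\bM\vee u\bone$, where $\bM$ has distribution function $\ee^{-V}$ and $u\in[-\infty,\infty)$ is fixed. The case $u=-\infty$ is the usual model for block maxima, and a finite $u$ gives the threshold model of \citet{LT}.
\end{itemize}
Let $I=I(\bx)=\{j:x_j>u\}$. The dominating measure is the $d$-fold product of Lebesgue measure on $(u,\infty)$ plus, if $u$ is finite, a unit mass at $u$. The density of $\bX$ is $f_\theta(\bx)=g_\theta(\bx)W_{I}(\bx)$, where
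\begin{align*}
\text{(P)}\qquad& g_\theta(\bx)=1/V(\bzero),& W_I&=V_I,& W_\emptyset&=0,\\
\text{(M)}\qquad& g_\theta(\bx)=\ee^{-V(\bx)},& W_I&=\textstyle\sum_{\pi}\prod_{B\in\pi}V_B,& W_\emptyset&=1,
\end{align*}
and $\pi$ runs over the partitions of $I$. The log-likelihood and the Hellinger distance are
\[
L_n(\theta)=\sum_{i=1}^n\ln f_\theta(\bX_i),\qquad h(\theta,\theta')=\bigl\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\bigr\|_{2}.
\]
Every result below applies to both families and both schemes.

\section{Weak extreme directions}
\label{sec:weak}

From now on, $\theta_0\in\Theta$ is a fixed parameter with extreme directions $\cR_0=\cR(\theta_0)$. We assume that its shapes $\omega_K$, for $K\in\cR_0$, are interior points of $\Omega_K$ within the set of all shapes. The sets in $\cJ\setminus\cR_0$ are called \emph{absent}.

\subsection{Definition and properties}

An observation can be large on an absent set $J$ and moderate elsewhere for two reasons. Several factors inside $J$ may be large at the same time, or a factor that extends beyond $J$ may produce very unequal components. The following number is the exponent of the most likely explanation. For $K\in\cR_0$, let $\beta_K=1/\alpha_K$ if the factor is logistic and $|K|\ge2$, and let $\beta_K=\infty$ otherwise.

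\begin{definition}
\label{def:kappa}
The \emph{masking number} of an absent set $J$ is
\begin{align*}
\text{(P)}\qquad\kappa(J)&=\min\bigl\{|J|\,\beta_K:\ K\in\cR_0,\ K\supset J\bigr\},\\
\text{(M)}\qquad\kappa(J)&=\min_{\cC}\Bigl\{|\cC|+\sum_{j\in J\setminus\bigcup\cC}\ \min_{K\in\cR_0:\,j\in K}\beta_K\Bigr\},
\end{align*}
where $\min\emptyset=\infty$ and $\cC$ runs over the subcollections of $\{K\in\cR_0:K\subset J\}$.
\end{definition}

\begin{remark}
\label{rem:exception}
We always have $\kappa(J)>1$, and $\kappa(J)\ge2$ if $|J|\ge2$. In both schemes, $\kappa(J)<2$ if and only if $J=\{j\}$ and $j$ belongs to a logistic factor $K\in\cR_0$ with $\alpha_K>1/2$.
\end{remark}

Given an absent set $J$ and a shape $\omega=(\bb,\psi)\in\Omega_J$, let $\theta(\eps)$ be obtained from $\theta_0$ by adding this factor with weight $\eps$ and multiplying the other coefficients in row $j\in J$ by $1-\eps b_j$. Then $\theta(\eps)\in\Theta$ for small $\eps$.

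A diffuse factor may also reveal itself through subsets of $J$, so the lower bounds on detection concern concentrated factors. We call a logistic shape \emph{tight} if $\alpha\le\alpha_K$ for all $K\in\cR_0$ with $|K|\ge2$. We call a \HR{} shape tight if $\max_{i,j}\Gamma_{ij}\le\gamma_0$, where $\gamma_0>0$ depends only on $\theta_0$ and is specified in the proof of Lemma~\ref{lem:score}. The shape of a singleton is always tight. For $1<k<\infty$, define
\[
H_k(\eps)=\begin{cases}\eps^2,&k<2,\\ \eps^2\ln(1/\eps),&k=2,\\ \eps^{k/(k-1)},&k>2,\end{cases}
\qquad
r_k(n)=\begin{cases}n^{-1/2},&k<2,\\ (n\ln n)^{-1/2},&k=2,\\ n^{-1+1/k},&k>2,\end{cases}
\]
so that $H_k(r_k(n))\asymp1/n$ as $n\to\infty$.

\begin{theorem}
\label{thm:hellinger}
\begin{enumerate}[(i)]
\item For all $\theta,\theta'\in\Theta$, we have $h(\theta,\theta')\ge c\,\Delta(\theta,\theta')$.
\item Let $J$ be absent with $\kappa(J)\ge2$. For all small $\delta>0$ and all $\theta,\theta'\in\Theta$ within $\Delta$-distance $\delta$ of $\theta_0$,
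\[
h(\theta,\theta')\ge c\sqrt{\ln(1/\delta)}\;\Delta_J(\theta,\theta').
\]
\item Let $J$ be absent and let $k\in(1,\kappa(J)]$ be finite. For all small $\eps$ and all $\theta'\in\Theta$ with $J\notin\cR(\theta')$, we have $h^2(\theta(\eps),\theta')\ge cH_k(\eps)$.
\item If $J$ is absent, $\kappa=\kappa(J)<\infty$ and $\omega$ is tight, then $h^2(\theta(\eps),\theta_0)\asymp H_\kappa(\eps)$ as $\eps\downarrow0$.
\end{enumerate}
\end{theorem}

Part~(ii) drives the main result. When $\kappa(J)\ge2$, each unit interval of levels between $\frac12\ln(1/\delta)$ and $\ln(1/\delta)$ contributes at least a fixed amount of information about the factor on $J$, and no change in the other factors cancels it. The next theorem describes the likelihood on the scale given by part~(iv).

\begin{theorem}
\label{thm:limit}
Let $J$ be absent with $2\le\kappa=\kappa(J)<\infty$ and let $\omega$ be tight. There is $\tau\in(0,\infty)$ such that, under $\theta_0$ and jointly for finitely many $z\ge0$,
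\[
L_n\bigl(\theta(z\,r_\kappa(n))\bigr)-L_n(\theta_0)\dto
\begin{cases}
z\sqrt\tau\,Z-z^2\tau/2,&\kappa=2,\\[1ex]
\displaystyle\lim_{\delta\downarrow0}\Bigl\{\sum_{s\in\Pi,\ s>\delta}\ln(1+zs)-z\kappa\tau\,\delta^{-1/(\kappa-1)}\Bigr\},&\kappa>2.
\end{cases}
\]
Here $Z$ is standard normal, $\Pi$ is a Poisson process on $(0,\infty)$ with an expected number $\tau s^{-\kappa/(\kappa-1)}$ of points above $s$, and the limit in $\delta$ is in probability.
\end{theorem}

\subsection{Parametric examples}

\begin{example}[Unions of directions]
For \HR{} factors in scheme~(M), $\kappa(J)$ is the least number of extreme directions whose union is $J$. At independence, $\kappa(J)=|J|$ for both families in this scheme. The case $|J|=2$ gives the normalization of \citet{T88}.
\end{example}

\begin{example}[A triangular model]
The simulation example of \citet{MKS} has $d=3$ and extreme directions $\{1,2,3\}$, $\{2,3\}$ and $\{3\}$, with dependence parameter $1/2$ in the logistic case. Table~\ref{tab} lists its masking numbers, all of which are at least two. The values $2$, $3$, $4$ and $\infty$ correspond to the detection boundaries $(n\ln n)^{-1/2}$, $n^{-2/3}$, $n^{-3/4}$ and $n^{-1+o(1)}$.
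\end{example}

\begin{table}[ht]
\centering
\caption{Masking numbers of the absent sets in the triangular model.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
absent set $J$&$\{1\}$&$\{2\}$&$\{1,2\}$&$\{1,3\}$\\
\midrule
logistic, scheme (P)&2&2&4&4\\
logistic, scheme (M)&2&2&4&3\\
\HR{}, both schemes&$\infty$&$\infty$&$\infty$&$\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Inference with unknown extreme directions}
\label{sec:inference}

\subsection{Selection and estimation}

For a penalty $p_n\ge0$, let $\hth$ be a measurable maximizer over $\Theta$ of
\[
L_n(\theta)-p_n\,|\cR(\theta)| .
\]
It exists because the criterion is upper semicontinuous and $\Theta$ is compact. The choice $p_n=0$ gives the maximum likelihood estimator. The following bound holds over the whole parameter space, including the points where the model is singular.

\begin{proposition}
\label{prop:uniform}
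There are constants $c,C>0$ such that
\[
\inf_{\theta\in\Theta}\pr_\theta\bigl[L_n(\theta')-L_n(\theta)\le C\ln\ln n-c\,n\,h^2(\theta',\theta)\text{ for all }\theta'\in\Theta\bigr]\to1 .
\]
\end{proposition}

The usual parametric entropy bound would give $\ln n$ instead of $\ln\ln n$, which would use up the whole gain in Theorem~\ref{thm:hellinger}(ii). We get the smaller term by approximating the model with polynomials and counting sign patterns.

Let $\eta=\eta(\theta)$ be the vector of the coefficients $a_{jK}$ and the dependence parameters $\psi_K$, for $K\in\cR_0$. Let $T$ be the linear space of increments of $\eta$ that preserve the row sums. It parametrizes the model of an oracle that knows $\cR_0$. Let $\cI$ be the Fisher information of that model at $\theta_0$, a linear operator on $T$.

\begin{theorem}
\label{thm:main}
\begin{enumerate}[(i)]
\item If $p_n/\ln\ln n\to\infty$ and $p_n=o(n)$, then $\pr_\theta[\cR(\hth)=\cR(\theta)]\to1$ for every $\theta\in\Theta$.
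\item Suppose that $\kappa(J)\ge2$ for every absent $J$ and that $p_n=o(\ln n)$. Let $\theta_n\in\Theta$ be any sequence with $\Delta(\theta_n,\theta_0)=O(n^{-a})$ for some $a>0$. Then $\cI$ is invertible and, under $\theta_n$,
\begin{align}
\sqrt n\,\Delta_J(\hth,\theta_n)&\dto0\qquad\text{for every absent }J,\label{eq:absent}\\
\sqrt n\,\{\eta(\hth)-\eta(\theta_n)\}&\dto\zeta,\label{eq:present}
\end{align}
where $\zeta$ is centered normal on $T$ with covariance $\cI^{-1}$. Moreover, $\sqrt n(\ell_{\hth}-\ell_{\theta_n})\dto\zeta^\top\nabla_\eta\ell_{\theta_0}$ in the space of continuous functions on $[0,1]^d$.
\item If $\kappa(J)<2$ for some absent $J$, then no estimator satisfies \eqref{eq:absent} along all sequences with $\Delta(\theta_n,\theta_0)=O(n^{-1/2})$.
\end{enumerate}
\end{theorem}

A penalty such as $p_n=\sqrt{\ln n}$ satisfies the requirements of both (i) and~(ii). By Remark~\ref{rem:exception}, the condition on $\kappa$ holds for every \HR{} mixture. It holds for a logistic mixture if, for instance, all singletons are extreme directions, or none is a candidate, or all dependence parameters are at most $1/2$.

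\begin{remark}
Since the sequence $\theta_n$ is arbitrary, part~(ii) holds uniformly over $\{\theta:\Delta(\theta,\theta_0)\le n^{-a}\}$. For $a<1/2$, these sets contain directions that are too weak to be found, directions that are found with probability tending to one, and everything in between. The limit law is the same in all cases. Part~(ii) also allows $p_n=0$, so that plain maximum likelihood over all candidates is already as accurate as the oracle. Penalties just above $\ln\ln n$ go back to \citet{HQ}; see \citet{GvH} for mixtures.
\end{remark}

\subsection{The detection boundary}

\begin{theorem}
\label{thm:detect}
Let $J$ be absent, $\kappa=\kappa(J)$, $\omega\in\Omega_J$ and $\eps_n\to0$.
\begin{enumerate}[(i)]
\item Let $p_n/\ln\ln n\to\infty$ and $p_n=o(n)$. If $\eps_n/r_k(n/p_n)\to\infty$ for some finite $k\in(1,\kappa]$, then
\[
\pr_{\theta(\eps_n)}\bigl[\cR(\hth)=\cR_0\cup\{J\}\bigr]\to1 .
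\]
\item Suppose either that $\eps_n=o(1/n)$, or that $\kappa<\infty$, $\omega$ is tight and $\eps_n=o(r_\kappa(n))$. Then the total variation distance between the laws of the sample under $\theta(\eps_n)$ and under $\theta_0$ tends to zero.
\end{enumerate}
\end{theorem}

The estimator in~(i) does not know $\theta_0$, $J$ or $\omega$, whereas~(ii) applies even to tests that know all three. For a tight factor and finite $\kappa$, the two bounds differ by at most a power of the penalty. For $\kappa=\infty$ and $p_n=O(\ln n)$, they place the boundary at $n^{-1+o(1)}$.

\section{Conclusion}
\label{sec:conclusion}

In mixture logistic and mixture \HR{} models, an absent extreme direction is a non-regular boundary point, except for the singletons in Remark~\ref{rem:exception}. This works in favour of the statistician. Weak directions are measured more precisely than ordinary parameters, so that consistent selection and locally uniform efficiency can be had together. The masking number says how much more precisely.

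The extra information comes from the largest observations, where the model is hardest to check. It would therefore be useful to know what remains with estimated margins, or under a second-order condition in the domain of attraction. Growing dimension is open too, as is the efficient computation of the estimator when there are many candidates.

\appendix

\section{Preliminary estimates}

Put $\osc(\by)=\max\by-\min\by$, $\Xi(\bx)=1+\sum_j\ee^{-x_j}$ and $\Lambda(\bx)=\Xi(\bx)+|\bx|^2$. Let $\iota=1$ for logistic and $\iota=2$ for \HR{} factors. We also use the compact convex set
\[
\bar\Theta=\Bigl\{\theta:\ \eps_J\in[0,2d],\ \omega_J\in\Omega_J,\ \textstyle\sum_{J\ni j}\eps_J\ge1/2\text{ for all }j\Bigr\}\supset\Theta .
\]
On $\bar\Theta$, the function $f_\theta$ is still a probability density and $V(\bx)\asymp\sum_j\ee^{-x_j}$.

\begin{lemma}
\label{lem:factor}
Let $\omega\in\Omega_J$, $\emptyset\ne B\subseteq J$ and $\bx\in\reals^d$. Put $m=\min\bx_J$ and $r=\max\bx_B-m$.
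\begin{enumerate}[(i)]
\item For a logistic factor, $V_B^\omega(\bx)\asymp\exp\{-m-\alpha^{-1}\sum_{j\in B}(x_j-m)\}$. For a \HR{} factor, with $\gamma=\max_{i,j}\Gamma_{ij}$,
\[
c\,\ee^{-m-Cr^2}\le V^\omega_B(\bx)\le C\,\ee^{-m-r^2/(8\gamma)}.
\]
Hence there is $\rho\in(0,1)$, with $1+\rho\le1/\alpha$ for all admissible $\alpha$, such that $V_B^\omega(\bx)\le C\exp(-\max\bx_B-\rho r)$ in all cases.
\item On the complex ball $|\omega'-\omega|\le c/\Lambda(\bx)$, the function $\omega'\mapsto V_B^{\omega'}(\bx)$ is holomorphic and bounded by $CV_B^\omega(\bx)$. On the ball $|\omega'-\omega|\le c$, the function $\omega'\mapsto V^{\omega'}(\bx)$ is holomorphic and bounded by $C\sum_j\ee^{-x_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Singletons are trivial. Otherwise, $\ln\lambda_{\omega'}(\by)$ is holomorphic on a ball $|\omega'-\omega|\le c$ that does not depend on $\by$, and
\begin{gather}
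c\,\ee^{-\max\by-C\osc(\by)^\iota}\le\lambda_\omega(\by)\le C\,\ee^{-\max\by-c\osc(\by)^\iota},\label{eq:F1}\\
|\ln\lambda_{\omega'}(\by)-\ln\lambda_\omega(\by)|\le C|\omega'-\omega|\{1+\osc(\by)^\iota\}.\label{eq:F2}
\end{gather}
In the logistic case, this follows by taking $\ee^{-\min\by/\alpha}$ out of the sum in \eqref{eq:logistic}. The remaining sum $\sum_jb_j^{1/\alpha}\ee^{-(y_j-\min\by)/\alpha}$ lies between $c$ and $d$ at real parameters, and its derivatives at nearby complex parameters are bounded uniformly in $\by$. In the \HR{} case, $\ln\lambda_\omega(\by)+y_i$ is a quadratic polynomial in the differences $y_j-y_i$, with coefficients analytic in $\omega$. By the Cauchy--Schwarz inequality, its leading part is at most $-(y_j-y_l)^2/(2\Gamma_{jl})$ for all $j\ne l$. The upper bound in \eqref{eq:F1} therefore holds with $c=1/(4\gamma)$.

(i) The logistic bound is immediate from \eqref{eq:logistic}. For the \HR{} lower bound, integrate \eqref{eq:F1} over $[m-1,m]^{J\setminus B}$. For the upper bound, note that $\max\by\ge m$ and $\osc(\by)\ge r$ on the domain of integration. One half of the exponent $\osc(\by)^2/(4\gamma)$ gives the stated factor, and the other half has a bounded integral because $B\neq\emptyset$.

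(ii) Let $\expec$ refer to the probability measure obtained by normalizing the integrand of $V_B^\omega(\bx)$. By \eqref{eq:F1} and~(i), $\expec\exp\{c(1+\osc^\iota)\}\le\ee^{C\Lambda(\bx)}$ for small $c$. Jensen's inequality gives $\expec\exp\{c(1+\osc^\iota)/\Lambda(\bx)\}\le\ee^C$. Together with \eqref{eq:F2}, this provides a dominating function for $\lambda_{\omega'}$ and proves the first claim. For the second, integrate $|\lambda_{\omega'}(\by)|\le C\ee^{-\max\by-c\osc(\by)^\iota}$ over the sets $\{y_j>x_j\}$.
\end{proof}

Expanding each $V_B$ writes $W_I$ as a sum of non-negative \emph{terms}
\begin{equation}
\label{eq:term}
\prod_{B\in\pi}\eps_{K(B)}V_B^{\omega_{K(B)}},\qquad K(B)\supseteq B,
\end{equation}
where $\pi$ is a partition of $I$, with a single block in scheme~(P).

\begin{lemma}
\label{lem:envelope}
There is a function $F$ with $\int\Lambda^lF<\infty$ for all $l$ and $\int_{\Lambda>t}F\le C\ee^{-c\sqrt t}$ such that, on $\bar\Theta$,
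\[
f_\theta\le F,\qquad|f_\theta-f_{\theta'}|\le\Delta(\theta,\theta')F .
\]
In a $\Delta$-neighbourhood of $\theta_0$, also $|\nabla_\eta f_\theta|\le C\Lambda f_\theta$ and $|\nabla_\eta f_\theta-\nabla_\eta f_{\theta'}|\le C\Delta(\theta,\theta')F$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:factor}(ii) and Cauchy's estimates, the $\omega$-derivatives of order $l\le2$ of $V_B^\omega$ and $V^\omega$ are bounded by $C\Lambda^lV^\omega_B$ and $C\sum_j\ee^{-x_j}$, respectively. By part~(i), $V_B^\omega(\bx)\le C\prod_{j\in B}(\ee^{-x_j/d}+\ee^{-x_j})$. Hence $f_\theta$ and its first two derivatives are bounded by
\[
F(\bx)=C\Lambda(\bx)^2\prod_{j\in D}(\ee^{-x_j/d}+\ee^{-x_j})\exp(-c\,\ee^{-x_j}),
\]
which has the stated integrability. Differentiation in $\omega_J$ brings out a factor $\eps_J$, and $\max(\eps_J,\eps_J')|\omega_J-\omega'_J|\le C\Delta_J$. Integration along the segment from $\theta$ to $\theta'$ gives the Lipschitz bounds, after enlarging $C$. Near $\theta_0$, the weights $\eps_K$ with $K\in\cR_0$ are bounded away from zero. So $g_\theta$ and every non-zero term \eqref{eq:term} have logarithmic $\eta$-derivatives bounded by $C\Lambda$.
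\end{proof}

Fix an absent set $J$. For a term \eqref{eq:term} that uses only factors from $\cR_0$, define its \emph{exponent} as a sum over the blocks $B$ that meet $J$: such a block counts $1$ if $K(B)\subseteq J$ and $|B\cap J|\beta_{K(B)}$ otherwise. For $I\supseteq J$ in scheme~(M), and for $I=J$ in scheme~(P),
\begin{equation}
\label{eq:exponent}
\text{the smallest exponent of a term of $W_I$ is $\kappa(J)$.}
\end{equation}
In scheme~(P) this is the definition. In scheme~(M), take for $\cC$ the sets $K(B)\subseteq J$ that occur in a given term; this shows that its exponent is at least $\kappa(J)$. Conversely, split the union of an optimal $\cC$ into at most $|\cC|$ blocks, each inside a member of $\cC$. Make every other $j\in I$ a block, assigned to a factor $K\ni j$ with minimal $\beta_K$. The resulting term has exponent at most $\kappa(J)$.

Next, fix a compact cube $Q\subset\reals^J$ and put $u_0=\max(u,0)$. For $\bxi\in Q$ and large $t$, let $\bx(t,\bxi)$ equal $t\bone+\bxi$ on $J$ and $u_0$ elsewhere. On the event $\{\bX_{D\setminus J}\le u_0\bone\}$, the vector $\bX_J$ has density $q_\theta(t,\bxi)=(g_\theta W_J)(\bx(t,\bxi))$ at $t\bone+\bxi$. Write
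\[
W_J(\bx(t,\bxi))=\ee^{-t}\eps_J\lambda_{\omega_J}(\bxi)+N_\theta(t,\bxi),
\]
so that $N_\theta$ collects the terms with several blocks and those with one block and $K(J)\supsetneq J$.

\begin{lemma}
\label{lem:ray}
The following bounds hold at $\bx(t,\bxi)$, uniformly in $\theta,\theta'\in\bar\Theta$, $\bxi\in Q$ and large $t$.
\begin{enumerate}[(i)]
\item $g_\theta\asymp1$, $|g_\theta-g_{\theta'}|\le C\Delta(\theta,\theta')$ and $|N_\theta-N_{\theta'}|\le C\Delta(\theta,\theta')\,t^2\ee^{-(1+\rho)t}$.
\item For finite $k\le\kappa(J)$, we have $c\,\eps\ee^{-t}\le q_{\theta(\eps)}\le C(\eps\ee^{-t}+\ee^{-kt})$.
\item If $\kappa(J)\ge2$, $\delta$ is small, $\Delta(\theta,\theta_0)\le\delta$ and $t\le\ln(1/\delta)$, then $q_\theta\le C\ee^{-2t}$.
\item For every finite $k$ and all $s\ge0$, we have $N_\theta(t+s,\bxi)\le C\ee^{-(1+\rho)s}N_\theta(t,\bxi)+C\ee^{-k(t+s)}$.
\end{enumerate}
\end{lemma}

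\begin{proof}
Let $\emptyset\neq B\subseteq J\cap K$. By Lemma~\ref{lem:factor}(i),
\begin{equation}
\label{eq:onray}
V_B^{\omega_K}\asymp\ee^{-t}\ \text{ if }K\subseteq J;\qquad\text{otherwise}\quad
V_B^{\omega_K}\asymp\ee^{-|B|t/\alpha_K}\quad\text{or}\quad V_B^{\omega_K}\le C\ee^{-ct^2},
\end{equation}
in the logistic and the \HR{} case, respectively. Apart from its weights, each term of $N_\theta$ is thus at most $C\ee^{-(1+\rho)t}$. As $\bx\ge\bzero$ and $\Lambda\le Ct^2$, part~(i) follows from the derivative bounds in the proof of Lemma~\ref{lem:envelope}.

In~(ii), the terms that contain the new factor sum to a quantity of order $\eps\ee^{-t}$. The others are at most $C\ee^{-kt}$ by \eqref{eq:onray} and \eqref{eq:exponent}, because the dependence parameters are those of $\theta_0$.

In~(iii), a term that contains an absent factor is at most $C\delta\ee^{-t}\le C\ee^{-2t}$. Since $\delta t^2$ is small, Lemma~\ref{lem:factor}(ii) bounds every other term by a multiple of its value at $\theta_0$, which is at most $C\ee^{-2t}$.

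For~(iv), homogeneity and monotonicity in the coordinates outside $J$ give $V_B(\bx(t+s,\bxi))\le\ee^{-s}V_B(\bx(t,\bxi))$. This handles the partitions with several blocks. For the terms with one block, use \eqref{eq:onray}.
\end{proof}

\section{Proofs of Section~\ref{sec:weak}}

\begin{proof}[Proof of Theorem~\ref{thm:hellinger}(i)]
Put $\sigma_J=\eps_J\lambda_{\omega_J}-\eps_J'\lambda_{\omega_J'}$ and let $\|\cdot\|$ be the $L^1$-norm on $\{\by\in\reals^J:\by\nleq\bzero\}$. By \eqref{eq:F1} and \eqref{eq:F2}, the map $\omega\mapsto\lambda_\omega$ is Lipschitz for this norm, and
\begin{equation}
\label{eq:sigmaenv}
|\sigma_J(\by)|\le C\Delta_J\,\ee^{-\max\by-c\osc(\by)^\iota}.
\end{equation}

We first show that $\Delta_J\le C\|\sigma_J\|$, dropping the index $J$. Integration over $\{y_j>0\}$ gives $|\eps b_j-\eps'b_j'|\le\|\sigma\|$. Hence $|\eps-\eps'|+\eps|\bb-\bb'|\le C\|\sigma\|$, and then $\eps\|\lambda_{(\bb,\psi)}-\lambda_{(\bb,\psi')}\|\le C\|\sigma\|$. Let $b_*=\min\bb$ and $i\ne j$. The integral of $\lambda_{(\bb,\psi)}$ over $\{y_i>\ln(b_i/b_*)\text{ or }y_j>\ln(b_j/b_*)\}$ equals $b_*2^\alpha$ or $2b_*\Phi(\Gamma_{ij}^{1/2}/2)$, with $\Phi$ the standard normal distribution function. Both expressions have derivatives bounded away from zero on compact parameter sets. Thus $\eps|\psi-\psi'|\le C\|\sigma\|$, which proves the claim. In view of \eqref{eq:sigmaenv}, there is even a compact cube $Q\subset\reals^J$, not depending on $\theta$ or $\theta'$, such that
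\begin{equation}
\label{eq:cube}
\Delta_J\le C\int_Q|\sigma_J| .
\end{equation}

Suppose now that $h/\Delta\to0$ along a sequence of pairs. The functions $\sigma_J/\Delta$ are locally equicontinuous, since $\lambda_\omega(\by)$ is smooth in $(\omega,\by)$, and they are dominated as in \eqref{eq:sigmaenv}. Along a subsequence, they converge to homogeneous functions $s_J$, with $\sum_J\|s_J\|\ge c$.

For $\bx\ge u_0\bone$, we have $|V_\theta(\bx)-V_{\theta'}(\bx)|\le Ch$. Indeed, $V(\bx)$ equals $-\ln\pr[\bX\le\bx]$ in scheme~(M) and $\pr[\bX\nleq\bx]/\pr[X_1>0]$ in scheme~(P), and the probabilities $\pr[\bX\le\bx]$ and $\pr[X_1>0]$, respectively, are bounded away from zero. It follows that $\sum_J\int_{\by\nleq\bx_J}s_J=0$ for these $\bx$, and by homogeneity for all $\bx$. The exponent measures with densities $s_J^+$ and $s_J^-$ on the faces $J\in\cJ$ thus belong to the same max-stable distribution, so they coincide. Hence all $s_J$ vanish, a contradiction.
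\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hellinger}(ii)]
Use the cube in \eqref{eq:cube}. Put $L=\ln(1/\delta)$ and let $t\in[L/2,L]$. By Lemma~\ref{lem:ray}(i) and~(iii),
\[
\ee^{-t}|\sigma_J(\bxi)|\le C|q_\theta-q_{\theta'}|+C\Delta\,t^2\ee^{-(1+\rho)t},\qquad
|q_\theta-q_{\theta'}|\le C\ee^{-t}\bigl|\sqrt{q_\theta}-\sqrt{q_{\theta'}}\bigr| .
\]
With \eqref{eq:cube} and $\Delta\le Ch$, this gives
\[
\Delta_J^2\le C\int_Q\bigl(\sqrt{q_\theta}-\sqrt{q_{\theta'}}\bigr)^2(t,\bxi)\diff\bxi+Ch^2L^4\ee^{-\rho L}.
\]
There are at least $cL$ values of $t$ for which the cubes $t\bone+Q$ are disjoint. The corresponding integrals sum to at most $h^2$, since passing to a function of $\bX$ does not increase the Hellinger distance. Averaging over these values gives $\Delta_J^2\le Ch^2/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hellinger}(iii)]
Write $h=h(\theta(\eps),\theta')$ and note that $\Delta_J\ge\eps$. For $k<2$, apply part~(i). For $k=2$, we may assume $h\le\sqrt\eps$. Then both parameters are within $C\sqrt\eps$ of $\theta_0$, and part~(ii) applies.

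Let $k>2$ and define $t$ by $\ee^{-(k-1)t}=\eps$. For $s\ge0$, let $A_s$ be the event that $\bX_J\in(t+s)\bone+Q$ and $\bX_{D\setminus J}\le u_0\bone$. By Lemma~\ref{lem:ray}(ii), $\pr_{\theta(\eps)}[A_s]\asymp\eps\ee^{-t-s}$, uniformly in $s$. Suppose that $h^2\le c'\eps\ee^{-t-s}$ for a small constant $c'$. Square roots of probabilities differ by at most $h$, so $\pr_{\theta'}[A_0]\le C\eps\ee^{-t}$ and $\pr_{\theta'}[A_s]\ge c\,\eps\ee^{-t-s}$. But $\eps_J'=0$, and Lemma~\ref{lem:ray}(iv) gives
\[
\pr_{\theta'}[A_s]\le C\ee^{-(1+\rho)s}\pr_{\theta'}[A_0]+C\ee^{-k(t+s)}\le C\ee^{-\rho s}\,\eps\ee^{-t-s}.
\]
For a large fixed $s$, this is a contradiction. Hence $h^2\ge c\,\eps\ee^{-t}=cH_k(\eps)$.
\end{proof}

For the remaining proofs, let $\tilde\theta(\eps)\in\bar\Theta$ be obtained from $\theta_0$ by adding the new factor without rescaling the others. It differs from $\theta(\eps)$ only in $\eta$, by $O(\eps)$. Since $|\nabla_\eta\sqrt{f_\theta}|\le C\Lambda\sqrt F$,
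\begin{equation}
\label{eq:tilde}
h(\theta(\eps),\tilde\theta(\eps))\le C\eps .
\end{equation}
In the rest of this appendix, $V$, $V_B$, $W_I$, $\pr$ and $\expec$ refer to $\theta_0$.

\begin{lemma}
\label{lem:score}
Let $\kappa=\kappa(J)<\infty$ and let $\omega$ be tight. There are functions $0\le S\le\bar S$ and $0\le v\le C\Lambda$, with $\expec S=\expec v$ and $\expec\bar S<\infty$, such that
\[
f_{\tilde\theta(\eps)}=f_{\theta_0}\,\ee^{-\eps v+O(\eps^2)}(1+R_\eps),\qquad\eps S\le R_\eps\le\eps S+\eps^2(\bar S-S),
\]
where the $O$-term does not depend on $\bx$. Moreover, for some $\tau\in(0,\infty)$ and as $s\to\infty$,
\[
\expec[\bar S;\,\bar S>s]\le Cs^{-1/(\kappa-1)},\qquad\expec[S;\,S>s]\sim\kappa\tau\,s^{-1/(\kappa-1)} .
\]
\end{lemma}

\begin{proof}
Write $m=\min\bx_J$. If $J$ is a singleton, the sums of $x_j-m$ below vanish and $\alpha$ plays no role. Steps 1--4 treat scheme~(M).

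\emph{Step 1: expansion.} Let $W^\omega_E$ be formed from the functions $V_B^\omega$ as $W_E$ is formed from the $V_B$. Sorting the blocks by whether they use the new factor gives the expansion with $v=V^\omega$ and no $O$-term. Here $R_\eps$ is a polynomial in $\eps$ with non-negative coefficients and no constant term. Its linear coefficient and its value at one are
\[
S=\sum_{\emptyset\ne B\subseteq J\cap I}\frac{V_B^\omega W_{I\setminus B}}{W_I},\qquad
\bar S=\sum_{\emptyset\ne E\subseteq J\cap I}\frac{W_E^\omega W_{I\setminus E}}{W_I}\le\sum_{\emptyset\ne E\subseteq J\cap I}\frac{W^\omega_E}{W_E},
\]
where we used $W_I\ge W_EW_{I\setminus E}$. Differentiating $\int f_{\tilde\theta(\eps)}=1$ at zero, as Lemma~\ref{lem:envelope} permits, gives $\expec S=\expec v$.

\emph{Step 2: a pointwise bound.} We claim that
\begin{equation}
\label{eq:pointwise}
\bar S\le C\,\Xi^C\,\ee^{(\kappa-1)m}.
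\end{equation}
Take the optimal term for $J$ constructed after \eqref{eq:exponent}, intersect its blocks with $E$, and discard the empty ones. This gives a term of $W_E$, which we bound from below by Lemma~\ref{lem:factor}(i). We repeatedly use $\ee^{-x_j}\le\Xi$.

In the logistic case, a block $B$ assigned to $K\subseteq J$ contributes at least a multiple of $\exp\{-m-\alpha^{-1}\sum_{B}(x_j-m)\}$. Indeed, $\min\bx_K\ge m$, the expression in Lemma~\ref{lem:factor}(i) increases with the minimum, and $\alpha\le\alpha_K$. A block $\{j\}$ assigned to $K\not\subseteq J$ contributes at least
\[
c\,\Xi^{-C}\ee^{-\beta_Kx_j}\ge c\,\Xi^{-C}\exp\{-\beta_Km-\alpha^{-1}(x_j-m)\}.
\]
Therefore, with $\Sigma=\alpha^{-1}\sum_{j\in E}(x_j-m)$,
\[
W_E\ge c\,\Xi^{-C}\ee^{-\kappa m-\Sigma},\qquad\text{whereas}\qquad W_E^\omega\le C\,\Xi^d\,\ee^{-m-\Sigma}.
\]
In the \HR{} case, all blocks are assigned to sets $K\subseteq J$ because $\kappa<\infty$. With $r=\max\bx_E-m$, we get
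\[
W_E\ge c\,\Xi^{-C}\ee^{-\kappa m-C_0r^2},\qquad W_E^\omega\le C\,\Xi^d\,\ee^{-m-r^2/(8\gamma)},
\]
where $C_0$ depends only on $\theta_0$. We define $\gamma_0=1/(8C_0)$. In both cases, \eqref{eq:pointwise} follows.

\emph{Step 3: the tail of $\bar S$.} The function $f_{\theta_0}\bar S=\ee^{-V}\sum_EW_E^\omega W_{I\setminus E}$ is a finite sum of functions, each bounded by
\begin{equation}
\label{eq:blocks}
C\,\ee^{-c\,\Xi}\prod_{B\in\pi}\exp\bigl\{-\max\bx_B-\rho\osc(\bx_B)-c\,\ee^{-\max\bx_B}\bigr\}
\end{equation}
for a partition $\pi$ of $I$ in which some block meets $J$. The factor belonging to $B$ has integral at most $C\min(1,\ee^{-t})$ over $\{\max\bx_B>t\}$. Hence $\expec\bar S<\infty$, and $\expec[\bar S;\,m>t,\ \Xi\ge l]\le C\ee^{-t-cl}$ for all real $t$ and all $l\ge1$. On $\{l\le\Xi<l+1,\ \bar S>s\}$, the bound \eqref{eq:pointwise} gives $\ee^{-m}<Cl^Cs^{-1/(\kappa-1)}$. Summing over the integers $l\ge1$ proves the first tail bound.

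\emph{Step 4: the tail of $S$.} We have $f_{\theta_0}S=\ee^{-V}\sum_BV_B^\omega W_{I\setminus B}$. If $B\ne J$ and $m>u$, at least two blocks in \eqref{eq:blocks} meet $J$. The argument of Step~3 then applies with $\ee^{-2t}$ in place of $\ee^{-t}$, so these summands contribute $O(s^{-2/(\kappa-1)})$ to $\expec[S;\,S>s]$.

For $B=J$, fix $i\in J$ and write $\bx_J=t\bone+\bxi$ with $\xi_i=0$, and $\bx'=\bx_{D\setminus J}$. The summand equals $\ee^{-t}\lambda_\omega(\bxi)\,\ee^{-V}W_{I\setminus J}$ on $\{m>u\}$. Let $t\to\infty$ with $(\bxi,\bx')$ fixed. If $B'\subseteq K$ misses $J$, then $V_{B'}^{\omega_K}$ increases to a finite positive limit. Hence $\ee^{-V}W_{I\setminus J}$ tends to some $f'(\bx')>0$. If $B'$ meets $J$, then $V_{B'}^{\omega_K}$ is a positive multiple of $\ee^{-t}$ when $K\subseteq J$. When $K\not\subseteq J$, it is asymptotic to a positive multiple of $\ee^{-|B'\cap J|\beta_Kt}$ in the logistic case, by \eqref{eq:logistic}, and it decays faster than every exponential in the \HR{} case. By \eqref{eq:exponent}, $\ee^{\kappa t}W_I$ has a finite positive limit. The numerators in $S$ with $B\ne J$ are $O(\ee^{-2t})$, so
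\[
\ee^{-(\kappa-1)t}S\to S_\infty(\bxi,\bx')\in(0,\infty).
\]
Substitute $t=t'+(\ln s)/(\kappa-1)$. On $\{S>s\}$, the bound \eqref{eq:pointwise} and $m\le t$ force $\Xi\ge c\,\ee^{-ct'}$. Since $\ee^{-V}\le C\ee^{-c\,\Xi}$, the integrand multiplied by $s^{1/(\kappa-1)}$ is bounded by $\ee^{-t'}\exp(-c\,\ee^{-ct'})\lambda_\omega(\bxi)$ times an integrable function of $\bx'$. By dominated convergence,
\[
s^{1/(\kappa-1)}\expec[S;\,S>s]\to\int\lambda_\omega(\bxi)f'(\bx')S_\infty(\bxi,\bx')^{1/(\kappa-1)}\in(0,\infty).
\]
This limit defines $\kappa\tau$.

\emph{Step 5: scheme (P).} As $\kappa<\infty$, the model is logistic and $\kappa=|J|\beta_K$ for some $K\in\cR_0$ containing $J$. Put $S=\bar S=V_I^\omega/V_I$ if $I\subseteq J$ and $S=\bar S=0$ otherwise, and let $v=V^\omega(\bzero)/V(\bzero)$. Then $f_{\tilde\theta(\eps)}=f_{\theta_0}(1+\eps S)/(1+\eps v)$, which gives the expansion and $\expec S=v$. Since $\bx\ge\bzero$, we have $V_I\ge c\exp(-\beta_K\sum_Ix_j)$ for $I\subseteq J$, and tightness gives $S\le C\ee^{(\kappa-1)m}$. For large $s$, the event $S>s$ thus forces $I=J$, where $f_{\theta_0}S=\lambda_\omega(\bx_J)/V(\bzero)$. By \eqref{eq:logistic}, $\ee^{-(\kappa-1)t}S$ has a finite positive limit along $\bx_J=t\bone+\bxi$. The substitution of Step~4, with $t'$ now bounded below, completes the proof.
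\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hellinger}(iv)]
The lower bound is part~(iii). For the upper bound, use \eqref{eq:tilde}, Lemma~\ref{lem:score} and the inequality $(\sqrt{1+R}-1)^2\le\min(R,R^2)$ to get
\[
h^2(\theta(\eps),\theta_0)\le C\eps^2+C\expec\min(\eps\bar S,\eps^2\bar S^2)
=C\eps^2+C\eps^2\int_0^{1/\eps}\expec[\bar S;\,\bar S>s]\diff s\le CH_\kappa(\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Put $r_n=r_\kappa(n)$, so that $nr_n^2\to0$. By \eqref{eq:tilde}, the likelihood ratios of $\theta(zr_n)$ and $\tilde\theta(zr_n)$ with respect to $\theta_0$ differ by $o(1)$ in $L^1$. The claimed limits are finite, so it suffices to treat $\tilde\theta(zr_n)$. Write $S_i=S(\bX_i)$. By Lemma~\ref{lem:score}, and since $v$ has finite variance,
\[
L_n(\tilde\theta(zr_n))-L_n(\theta_0)=\sum_{i=1}^n\{\ln(1+zr_nS_i)-zr_n\expec S\}+o_{\pr}(1).
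\]
Integration by parts in the tail formula gives $\pr[S>s]\sim\tau s^{-\kappa'}$, where $\kappa'=\kappa/(\kappa-1)$.

Let $\kappa=2$ and truncate at $t_n=n^{1/2}(\ln n)^{1/4}$. The quantities $n\pr[S>t_n]$, $nr_n\expec[S;\,S>t_n]$ and $r_nt_n$ tend to zero, and $nr_n^2\expec[S^2;\,S\le t_n]\to\tau$. Hence $r_n\sum_i(S_i-\expec S)\dto\sqrt\tau Z$ by Lindeberg's theorem, while $r_n^2\sum_iS_i^2\to\tau$ and $r_n\max_iS_i\to0$ in probability. A Taylor expansion of the logarithm gives the result.

Let $\kappa>2$, so that $1<\kappa'<2$ and $r_n=n^{-1/\kappa'}$. The point process of the $r_nS_i$ converges to $\Pi$ on $(\delta,\infty]$, and $nr_n\expec[S;\,r_nS>\delta]\to\kappa\tau\delta^{-1/(\kappa-1)}$. The points below $\delta$, with their share of the centering, give a sum whose mean and variance are $O(\delta^{2-\kappa'})$, uniformly in $n$. The same bounds hold for $\Pi$ and show that the limit in $\delta$ exists. Let $n\to\infty$ and then $\delta\downarrow0$.
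\end{proof}

\section{Proofs of Section~\ref{sec:inference}}

We use two published results.
\begin{itemize}
\item \emph{Sign patterns} (\citet{Warren}; see \citet[Corollary~2.1]{GJ}). A list of $N\ge k$ real polynomials of degree at most $\nu$ in $k$ variables takes at most $(8\ee\nu N/k)^k$ sign vectors in $\{-1,0,1\}^N$.
\item \emph{Likelihood ratios} \citep[Theorem~1]{WS}. There are universal constants $c_1,\ldots,c_4>0$ with the following property. Let the observations have density $f_0$. Let $\mathcal F$ be a class of densities whose square roots can be covered by $\ee^{\mathcal H(v)}$ brackets of $L^2$-size $v$. If $\int_{s^2/2^8}^{\sqrt2s}\mathcal H(v/c_3)^{1/2}\diff v\le c_4\sqrt n\,s^2$, then, with probability at least $1-4\ee^{-c_2ns^2}$, every $f\in\mathcal F$ with $\|\sqrt f-\sqrt{f_0}\|_2\ge s$ satisfies $\sum_i\ln(f/f_0)(\bX_i)\le-c_1ns^2$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
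\emph{Step 1: polynomial approximation.} Let $\mathcal X=\{\Lambda\le(\ln n)^3\}$. By Lemma~\ref{lem:envelope}, replacing every $\eps_J$ by $\max(\eps_J,n^{-6})$ changes $\sqrt{f_{\theta'}}$ by at most $Cn^{-3}\sqrt F$, and $\int_{\mathcal X^c}F\le n^{-6}$ for large $n$. After this replacement, use the coordinates $\vartheta=(\ln\eps_J,\omega_J)_{J\in\cJ}$. They range over a subset of diameter $O(\ln n)$ of a fixed space $\reals^k$.

Let $\vartheta_0$ be such a point, let $\bx\in\mathcal X$, and let $\vartheta$ be complex with $|\vartheta-\vartheta_0|\le c(\ln n)^{-3}$. By Lemma~\ref{lem:factor}(ii) and Cauchy's estimates, the product of $g_\vartheta$ with any term \eqref{eq:term} differs from its value at $\vartheta_0$ by at most half of that value, provided $c$ is small. The terms are non-negative at $\vartheta_0$, so $|f_\vartheta-f_{\vartheta_0}|\le f_{\vartheta_0}/2$. Thus $\sqrt{f_\vartheta(\bx)}$ is holomorphic on this ball and bounded by $2\sqrt{F(\bx)}$. On the ball of half the radius, its Taylor polynomial of degree $\nu=\lceil5\ln n\rceil$ has error at most $2^{1-\nu}\sqrt F\le2n^{-3}\sqrt F$.

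We set these polynomials equal to zero outside $\mathcal X$ and cover the parameter range by such balls. This gives $(\ln n)^C$ polynomial maps $P:\reals^k\to L^2$ of degree at most $\nu$ and a function $E\ge0$ with $\|E\|_2\le Cn^{-3}$, such that every $\theta'\in\Theta$ satisfies $|\sqrt{f_{\theta'}}-P(\vartheta)|\le E$ for one of these maps and some $\vartheta$.

\emph{Step 2: local brackets.} Fix $\theta\in\Theta$ and $n^{-2}\le v\le s$. We claim that the functions $\sqrt{f_{\theta'}}$ with $h(\theta',\theta)\le s$ can be covered by
\begin{equation}
\label{eq:brackets}
\{(s/v)\ln n\}^C
\end{equation}
brackets of size $v$. Fix one of the maps $P$. Its coefficients and $\sqrt{f_\theta}$ span a space of dimension $n_1\le(\nu+1)^k+1$. In an orthonormal basis of this space, $P(\vartheta)-\sqrt{f_\theta}=\sum_lP_l(\vartheta)e_l$, with real polynomials $P_l$ of degree at most $\nu$. The relevant $\vartheta$ satisfy $|P_l(\vartheta)|\le2s$.

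Consider the polynomials $P_l-y$, where $y$ runs through a grid of mesh $v/(4n_1)$ covering $[-2s,2s]$. There are at most $Cn_1^2s/v$ of them, so they take at most $(C\nu n_1^2s/v)^k$ sign vectors. Two relevant points with the same sign vector have values of $P_l$ within $v/(4n_1)$ of each other, for every $l$. Choose a relevant representative $\vartheta'$ of each sign vector that has one. The brackets
\[
P(\vartheta')\pm\Bigl(E+\frac{v}{4n_1}\sum_l|e_l|\Bigr),
\]
truncated below at zero, have size at most $v$ and cover all functions approximated by $P$. Summing over $P$ proves \eqref{eq:brackets}, with a constant that does not depend on $\theta$.

\emph{Step 3: likelihood ratios.} By \eqref{eq:brackets}, the entropy integral of the class $\{f_{\theta'}:h(\theta',\theta)\le2s\}$ is at most $Cs\sqrt{\ln\ln n}$ for $s\ge n^{-1/2}$. The condition of \citet{WS} thus holds for all $s\ge s_n=(C_1\ln\ln n/n)^{1/2}$, with $C_1$ large. Apply their inequality with $s=2^ls_n$ for $l\ge0$. Outside an event of probability at most $4\sum_l\exp(-c_24^lns_n^2)=o(1)$, we have $L_n(\theta')-L_n(\theta)\le-c_1nh^2(\theta',\theta)/4$ whenever $h(\theta',\theta)\ge s_n$.

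For the ball $h(\theta',\theta)\le s_n$, add a point to the sample space. Replace each $f_{\theta'}$ by $(1-s_n^2)f_{\theta'}$ plus mass $s_n^2$ at the new point. The new class obeys the same bracketing bound, and all its members are at distance at least $s_n$ from $f_\theta$. Hence, with probability at least $1-4\ee^{-c_2ns_n^2}$, we have $L_n(\theta')-L_n(\theta)\le-n\ln(1-s_n^2)\le2ns_n^2$ throughout the ball. The two bounds give the proposition.
\end{proof}

By Proposition~\ref{prop:uniform} and the definition of $\hth$, with $\pr_\theta$-probability tending to one uniformly in $\theta\in\Theta$,
\begin{equation}
\label{eq:basic}
c\,n\,h^2(\hth,\theta)+p_n\{|\cR(\hth)|-|\cR(\theta)|\}\le C\ln\ln n .
\end{equation}
On this event, $h^2(\hth,\theta)\le h_n^2:=C(p_n+\ln\ln n)/n$. If $p_n/\ln\ln n\to\infty$, then also $|\cR(\hth)|\le|\cR(\theta)|$ for large $n$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
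(i) On the event \eqref{eq:basic}, Theorem~\ref{thm:hellinger}(i) gives $\Delta(\hth,\theta)\le Ch_n\to0$. Hence $\cR(\theta)\subseteq\cR(\hth)$ for large $n$, and the bound on $|\cR(\hth)|$ forces equality.

(ii) We work on the event \eqref{eq:basic} for $\theta=\theta_n$, noting that $h_n^2=o(n^{-1}\ln n)$. Let $\delta_n=n^{-a'}$ with $0<a'<\min(a,1/2)$, and let $U_n=\{\theta\in\bar\Theta:\Delta(\theta,\theta_0)\le\delta_n\}$. For large $n$, both $\theta_n$ and $\hth$ lie in $U_n$. By Theorem~\ref{thm:hellinger}(ii),
\begin{equation}
\label{eq:small}
\sum_{J\notin\cR_0}\Delta_J(\hth,\theta_n)\le Ch_n/\sqrt{\ln n}=o(n^{-1/2}),
\end{equation}
which is \eqref{eq:absent}.

Let $\varphi_\theta$ be the orthogonal projection of $\nabla_\eta\ln f_\theta$ onto $T$, with $\varphi_\theta=0$ where $f_\theta=0$. Write $\varphi_0=\varphi_{\theta_0}$ and $\pr_\theta\varphi=\int\varphi f_\theta$. Then $|\varphi_\theta|\le C\Lambda$, $\pr_\theta\varphi_\theta=0$ and $\cI=\pr_{\theta_0}\varphi_0\varphi_0^\top$. If $\eta(\theta_0)$ is moved by $sw$ with $w\in T$, then $h^2/s^2\to w^\top\cI w/4$ as $s\to0$, by dominated convergence. So $\cI$ is invertible by Theorem~\ref{thm:hellinger}(i).

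By Lemma~\ref{lem:envelope}, for $\theta,\theta'\in U_n$,
\begin{equation}
\label{eq:scorediff}
f_\theta|\varphi_\theta-\varphi_{\theta'}|\le|f_\theta\varphi_\theta-f_{\theta'}\varphi_{\theta'}|+|f_{\theta'}-f_\theta|\,|\varphi_{\theta'}|\le C\Delta(\theta,\theta')\Lambda F .
\end{equation}
Let $\Psi_n=\sup_{\theta\in U_n}|\varphi_\theta-\varphi_0|$. For every $\theta\in U_n$, the triangle inequality through $\varphi_\theta$ gives $f_\theta\Psi_n\le C\delta_n\Lambda F$. Since $\Psi_n\le C\Lambda$, it follows that
\begin{equation}
\label{eq:Psi}
\pr_\theta\Psi_n^2\le C\delta_n,\qquad\theta\in U_n .
\end{equation}

Let $\mathbb G_n\varphi=n^{-1/2}\sum_i\{\varphi(\bX_i)-\pr_{\theta_n}\varphi\}$. We claim that
\begin{equation}
\label{eq:equi}
\sup_{\theta\in U_n}|\mathbb G_n(\varphi_\theta-\varphi_0)|\to0\quad\text{in probability.}
\end{equation}
Consider first the restrictions to $\mathcal X=\{\Lambda\le(\ln n)^3\}$. On $\mathcal X$, the functions $V_B^{\omega_K}$ with $B\subseteq K$ lie between $\exp\{\pm C(\ln n)^3\}$, by Lemma~\ref{lem:factor}(i). The score $\varphi_\theta$ is the score of $g_\theta$ plus an average of the scores of the non-zero terms \eqref{eq:term}, weighted by their sizes. For a fixed set of non-zero weights, it is therefore Lipschitz in $(\ln\eps_J,\omega_J)_J$ with constant $C\Lambda^2$. If $W_I$ has a term that uses only factors from $\cR_0$, setting the weights below $\exp\{-(\ln n)^4\}$ to zero changes $\varphi_\theta$ on $\mathcal X$ by $o(1/n)$. If it has no such term, we are in scheme~(P) and $W_I$ does not depend on $\eta$. Then $\varphi_\theta$ is the score of $g_\theta$ or zero, according to the set of non-zero weights alone.

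Treating each set of non-zero weights separately, we conclude that the restrictions to $\mathcal X$ have a $1/n$-net of size $n^C$ for the supremum norm. By \eqref{eq:Psi}, Bernstein's inequality and a union bound, the supremum in \eqref{eq:equi} for these restrictions is
\[
O_{\pr}\bigl(\sqrt{\delta_n\ln n}+n^{-1/2}(\ln n)^4\bigr).
\]
The contribution of $\mathcal X^c$ has expectation at most $C\sqrt n\int_{\mathcal X^c}\Lambda F\to0$. This proves \eqref{eq:equi}.

A small move of $\eta(\hth)$ along $T$ stays in $\Theta$ and does not change the penalty. Hence $\sum_i\varphi_{\hth}(\bX_i)=0$. With $\pr_{\hth}\varphi_{\hth}=0$ and \eqref{eq:equi}, this gives
\[
\sqrt n\,(\pr_{\hth}-\pr_{\theta_n})\varphi_{\hth}=\mathbb G_n\varphi_{\hth}=\mathbb G_n\varphi_0+o_{\pr}(1).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:Psi},
\[
|(\pr_{\hth}-\pr_{\theta_n})(\varphi_{\hth}-\varphi_0)|\le Ch_n\sqrt{\delta_n}=o(n^{-1/2}).
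\]
To expand $(\pr_{\hth}-\pr_{\theta_n})\varphi_0$, first change the absent factors and then change $\eta$. By Lemma~\ref{lem:envelope} and \eqref{eq:small}, the first change contributes $o(n^{-1/2})$. Put $w_n=\eta(\hth)-\eta(\theta_n)=O(h_n)$. By the same lemma, the second change contributes
\[
\int\varphi_0\,(\nabla_\eta f_{\theta_0})^\top w_n+O(\delta_nh_n).
\]
Both parameters have unit row sums, so \eqref{eq:small} shows that $w_n$ is within $o(n^{-1/2})$ of its projection $w_n'$ onto $T$. Altogether,
\[
\sqrt n\,\cI w_n'=\mathbb G_n\varphi_0+o_{\pr}(1).
\]
Under $\theta_n$, the covariance of $\varphi_0$ tends to $\cI$ and its third moments are bounded. Lyapunov's theorem gives \eqref{eq:present}.

Finally, by Lemma~\ref{lem:factor}(ii), the first two $\omega$-derivatives of $V^\omega(\bx)$ are bounded uniformly over $\bx\ge\bzero$. The statement on $\ell$ thus follows from \eqref{eq:small}, \eqref{eq:present} and a Taylor expansion.

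(iii) The set $J$ is a singleton, so its shape is tight. By Theorem~\ref{thm:hellinger}(iv), $nh^2(\theta(z/\sqrt n),\theta_0)\le Cz^2$. For small fixed $z>0$, the two laws of the sample are thus at total variation distance at most $1/2$. If \eqref{eq:absent} held along both sequences, the probability that the estimated weight of $J$ exceeds $z/(2\sqrt n)$ would tend to one under the first and to zero under the second. This is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
(i) Apply \eqref{eq:basic} with $\theta=\theta(\eps_n)$. As before, with probability tending to one, $\cR_0\subseteq\cR(\hth)$ and $|\cR(\hth)|\le|\cR_0|+1$. The assumption gives $H_k(\eps_n)/h_n^2\to\infty$, so Theorem~\ref{thm:hellinger}(iii) rules out $J\notin\cR(\hth)$.

(ii) The squared total variation distance between the laws of the sample is at most $nh^2(\theta(\eps_n),\theta_0)$. In the first case, this is at most $Cn\eps_n\to0$ by Lemma~\ref{lem:envelope}. In the second, it tends to zero by Theorem~\ref{thm:hellinger}(iv).
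\end{proof}

\end{document}
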